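\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\hat\beta_n}
\newcommand{\Sh}{\hat\Sigma_n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Sample Complexity of LIME for Text Data at Every Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LIME explains a prediction on a document by deleting words at random and fitting a weighted linear model. For a document with $d$ distinct words and a bandwidth $\nu$, the available guarantee on the stability of this procedure asks for about $d^9e^{10/\nu^2}$ samples. In this paper, we determine the right number up to universal constants, jointly in all the parameters. For models bounded by $M$, accuracy $\epsilon$ with probability $1-\eta$ takes of order
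\[
\frac{M^2}{\epsilon^2}\left(\frac{d}{h^2}+\frac{\log(2/\eta)}{h^3}\right)
\]
samples, where $h$ is the bandwidth clipped to $[1/d,1]$. The cost is thus polynomial in $1/\nu$, and it stops growing once $\nu\le 1/d$. Under a mild size condition, we also show that no estimator makes better use of LIME's samples, and that the best possible query algorithm saves a factor of order exactly $1/h$.
\end{abstract}

\section{Introduction}

Text classifiers are now too large to be inspected directly, and their predictions are commonly explained after the fact. A widely used tool for this task is LIME \cite{RSG}. Given a model $f$ and a document $\xi$, it
\begin{enumerate}
\item[(i)] produces $n$ copies of $\xi$, each with a random set of words deleted;
\item[(ii)] evaluates $f$ on every copy;
\item[(iii)] weights the copies by their similarity to $\xi$, using a kernel of bandwidth $\nu$;
\item[(iv)] reports the coefficients $\bh$ of a weighted linear fit.
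\end{enumerate}
The result is random, and each sample costs one call to the model. A user therefore needs to know how large $n$ must be for the explanation to reflect the model rather than the random seed.

Mardaoui and Garreau \cite{MG} gave the first answer. Their main theorem says that, if $f$ is bounded by $M$ and $\xi$ has $d$ distinct words, then $\bh$ is within $\epsilon$ of an explicit vector $\beta^f$ with probability $1-\eta$ as soon as
\begin{equation}\label{eq:old}
n\gtrsim\max\left\{M^2d^9e^{10/\nu^2},\,Md^5e^{5/\nu^2}\right\}\frac{\log(8d/\eta)}{\epsilon^2}.
\end{equation}
They single out the dependence on $d$ and $\nu$ as the weak point of this result. At the default bandwidth $\nu=0.25$, the first exponential alone equals $e^{160}$.

\paragraph{Contributions.} We replace Eq.~\eqref{eq:old} by the optimal condition. More precisely,
\begin{itemize}
\item under the same assumption, we obtain a sample size that is \textbf{linear in $d$ at fixed $\nu$, polynomial in $1/\nu$, and bounded as $\nu\to0$} (Theorem~\ref{th:upper});
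\item we prove a \textbf{lower bound that matches in $d$, $\nu$, $M$, $\epsilon$ and $\eta$ simultaneously}, with no logarithmic gap (Theorem~\ref{th:lower});
\item we find the \textbf{optimal number of model evaluations over all algorithms}, adaptive or not, and attain it by a small change to the sampler (Theorem~\ref{th:query});
\item we control the error on \textbf{individual words} and the effect of the \textbf{ridge penalty} (Corollary~\ref{cor}).
\end{itemize}
As in \cite{MG}, feature selection is left out. We do not track numerical constants.

\paragraph{Related work.} The closest work is \cite{MG}, which builds on the analysis of tabular LIME by Garreau and von Luxburg \cite{GL}. To our knowledge, Eq.~\eqref{eq:old} has remained the best bound stated for text data. The analogue for images scales as $d^7e^{4/\nu^2}$ \cite{GM}. Tan, Tian and Li \cite{TTL} study uniform masks with a Euclidean kernel. Their bound for LIME is also exponential, and they propose to move the kernel into the sampling law. The sampler of Section~\ref{sec:query} is a variant of their idea.

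Least squares with a random design is well understood in the norm induced by the covariance matrix \cite{HKZ}. Leverage scores give nearly linear sample sizes for Shapley values \cite{MW}, and Liu et al.\ \cite{LLZT} prove mean-square first-order expansions for weighted regressions over subsets. These results make a nearly linear dependence on $d$ natural when $\nu$ is fixed. The main difficulty here is uniformity in $\nu$, because the condition number of the covariance matrix grows exponentially as $\nu\to0$. Weighted least-squares solutions are known to stay bounded under arbitrary weights \cite{Ste}, but this gives no statistical rate.

Karakaya and Ercetin \cite{KE} derive information-theoretic limits for recovering a latent explanation through a noisy channel. Our lower bounds concern the vector $\beta^f$ itself, for bounded models evaluated without noise.

\section{LIME for text data}

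We recall the setting of \cite{MG}. Throughout, $d\ge2$ and $\norm{\cdot}$ is the Euclidean norm. The letters $c$ and $C$ denote positive \emph{universal} constants, whose values may change at each occurrence.

\subsection{Sampling}

A perturbed document $x$ is produced in two steps. First, $s$ is drawn uniformly in $\{1,\dots,d\}$. Then a uniform subset $S\subseteq\{1,\dots,d\}$ of size $s$ is drawn, and the corresponding words are deleted from $\xi$. The interpretable features are $z_j:=\one_{j\notin S}$, and we put $Z:=(1,z_1,\dots,z_d)^\top$.

The response is $y:=f(\phi(x))$, where $\phi$ is the normalized TF-IDF transform. It takes values in the unit sphere, except for the empty document, which we send to $0$. We say that $f$ is \emph{bounded by $M$} if $|f|\le M$ on the sphere and at $0$. The response is a function of the deleted set, and we write $y=F(S)$. Conversely, the support of $\phi(x)$ determines $S$, so \textbf{every set function $F$ with $|F|\le M$ comes from a model bounded by $M$}. We may take this model to vanish at all other points.

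\subsection{Weights}

The weight of $x$ is $\pi:=\psi(s/d)$, where
\[
\psi(t):=\exp\left(-\frac{(1-\sqrt{1-t})^2}{2\nu^2}\right).
\]
Roughly speaking, a sample matters when the fraction of deleted words is at most of order $\nu$. This fraction always lies in $[1/d,1]$, which suggests the following definition.

\begin{definition}[Effective bandwidth]
For $\nu>0$ and $\eta\in(0,1)$, we set
\[
h:=\min\{1,\max\{\nu,1/d\}\},\qquad k:=dh,\qquad L:=\log\frac2\eta,\qquad N_\eta:=\frac d{h^2}+\frac L{h^3}.
\]
\end{definition}

\subsection{Surrogate model}

From $n$ independent copies $(Z_i,\pi_i,y_i)$, LIME computes
\[
\bh^\lambda\in\operatorname*{arg\,min}_{\beta\in\R^{d+1}}\ \sum_{i=1}^n\pi_i(y_i-\beta^\top Z_i)^2+\lambda\norm\beta^2.
\]
Coordinate $0$ is the intercept. Following \cite{MG}, $\bh$ denotes the solution for $\lambda=0$. It is unique when $\Sh:=\frac1n\sum_i\pi_iZ_iZ_i^\top$ is invertible. The limit explanation is
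\[
\beta^f:=\Sigma^{-1}\Gamma^f,\qquad\text{where}\qquad\Sigma:=\E[\pi ZZ^\top]\quad\text{and}\quad\Gamma^f:=\E[\pi Zy].
\]
As in the proof of Eq.~\eqref{eq:old}, the error is measured on all $d+1$ coordinates. The residual is $r:=y-Z^\top\beta^f$.

\section{Main results}

We state the upper bound in Section~\ref{sec:up} and the lower bound in Section~\ref{sec:low}. Complete proofs are given in the supplementary material.

\subsection{Concentration of $\bh$}\label{sec:up}

\begin{theorem}[Concentration of $\bh$]\label{th:upper}
Let $d\ge2$ and $\nu>0$, and let $f$ be bounded by $M$. Let $0<\epsilon\le M$ and $\eta\in(0,1)$. If
\[
n\ge C\,\frac{M^2}{\epsilon^2}\left(\frac d{h^2}+\frac{\log(2/\eta)}{h^3}\right),
\]
then, with probability at least $1-\eta$, the matrix $\Sh$ is invertible and $\norm{\bh-\beta^f}<\epsilon$.
\end{theorem}

There are three regimes:
\begin{center}
\begin{tabular}{l|ccc}
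bandwidth & $\nu\ge1$ & $1/d\le\nu\le1$ & $\nu\le1/d$\\\hline
order of $N_\eta$ & $d+L$ & $d/\nu^2+L/\nu^3$ & $d^3L$
\end{tabular}
\end{center}
In particular, \textbf{$Cd^3M^2L/\epsilon^2$ samples suffice at every bandwidth}. Theorem~\ref{th:upper} follows from a more precise statement.

\begin{proposition}[Expansion of $\bh$]\label{prop:exp}
Let $f$ be bounded by $M$ and set $G_n:=\frac1n\sum_i\pi_ir_i\Sigma^{-1}Z_i$. If $n\ge CN_\eta$, then with probability at least $1-\eta$, the matrix $\Sh$ is invertible,
\[
\norm{\bh-\beta^f}\le CM\sqrt{N_\eta/n},\qquad\text{and}\qquad\norm{\bh-\beta^f-G_n}\le CMN_\eta/n.
\]
\end{proposition}

The same analysis answers two practical questions.

\begin{corollary}[Individual words and regularization]\label{cor}
Let $f$ be bounded by $M$. Each of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] If $n\ge CN_{\eta/d}$, then
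\[
\max_{1\le j\le d}|(\bh-\beta^f)_j|\le CM\left(\sqrt{\frac{\log(2d/\eta)}{nh^2}}+\frac{N_{\eta/d}}n\right).
\]
\item[(b)] If $n\ge CN_\eta$, then $\norm{\bh^\lambda-\bh}\le C\lambda M/(nh^4\psi(2/d))$ for all $\lambda\ge0$.
\end{enumerate}
\end{corollary}

By (a), the term of order $n^{-1/2}$ in the error on each word is only logarithmic in $d$ at fixed bandwidth. We do not claim that the second term is optimal. In (b), we have $\psi(2/d)\ge e^{-2}$ whenever $\nu\ge1/d$. Hence, \textbf{with the default values $\lambda=1$ and $\nu=0.25$, a sample size $CM^2(d+L)/\epsilon^2$ is enough}.

\subsection{Optimality of the sample size}\label{sec:low}

Let $n^\star$ be the smallest integer such that the conclusion of Theorem~\ref{th:upper} holds for every $n\ge n^\star$ and every $f$ bounded by $M$. This is the best threshold that can be written in Eq.~\eqref{eq:old}.

\begin{theorem}[Matching lower bound]\label{th:lower}
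For every $d\ge5$, there is a model $f$ bounded by $M$ such that, for all $\nu>0$, $\eta\le c$ and $n\ge CN_\eta$,
\[
\Prob\left(\Sh\text{ is invertible and }\norm{\bh-\beta^f}\ge cM\sqrt{N_\eta/n}\right)\ge2\eta.
\]
Consequently, for all $d\ge5$, $\nu>0$, $\eta\le c$ and $\epsilon\le cM$,
\[
c\,\frac{M^2}{\epsilon^2}N_\eta\le n^\star\le C\,\frac{M^2}{\epsilon^2}N_\eta.
\]
\end{theorem}

\paragraph{Origin of the two terms.} About $nh$ samples carry a significant weight, and a given word is missing from about $nh^2$ of them. This accounts for the term $d/h^2$. The intercept is the value of the surrogate at the empty document. Reaching it requires extrapolating from $s\approx k$ to $s=d$, which multiplies the noise by $1/h$. This accounts for the term $L/h^3$.

\subsection{Sketch of the proof}

We split the features into the number $s$ of deleted words and a centered vector $U$ describing which words are deleted. In these coordinates, $\Sigma$ is block diagonal.

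As $\nu\to0$, almost all the weight goes to $s=1$, and the slope in $s$ is determined by samples of exponentially small relative weight. However, the normal equation attached to the feature $s-1$ contains no sample with $s=1$. It can therefore be divided by the weight of the layer $s=2$. This produces \textbf{a nonsymmetric linear system whose expectation is well conditioned for all $d$ and $\nu$}.

It remains to control the noise in this system without losing logarithms. The residual is not bounded by $CM$, so we estimate its moments through sums over random subsets. A comparison of weak and strong moments then yields exactly the two terms of $N_\eta$. For the lower bound, we choose a model orthogonal to all affine functions on every layer, and show that our moment bounds on $G_n$ are attained.

\section{Estimating $\beta^f$ with other algorithms}\label{sec:query}

Theorem~\ref{th:lower} is about LIME as it is implemented. One may ask whether another estimator, or another choice of queries, reaches the same $\beta^f$ at a lower cost.

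We call an algorithm \emph{accurate} if, for every $f$ bounded by $M$, its output is at distance less than $\epsilon$ from $\beta^f$ with probability at least $1-\eta$. It may be randomized and may choose its evaluations of $f$ adaptively. We call \emph{geometric LIME} the variant that draws $s\in\{1,\dots,d\}$ with probability $\mu_s\propto e^{-s/k}$ and uses the weights $\psi(s/d)/(d\mu_s)$, with $\lambda=0$.

\begin{theorem}[Query complexity]\label{th:query}
\leavevmode
\begin{enumerate}
\item[(a)] For all $d\ge2$, $\nu>0$, $0<\epsilon\le M$ and $\eta\in(0,1)$, geometric LIME is accurate as soon as
\[
n\ge C\,\frac{M^2}{\epsilon^2}\,hN_\eta=C\,\frac{M^2}{\epsilon^2}\left(\frac dh+\frac L{h^2}\right).
\]
\item[(b)] Suppose that $k\ge8$, $\epsilon\le cM$, $\eta\le c$, and
\begin{equation}\label{eq:size}
\frac{M^2L}{\epsilon^2h^2}\le c\binom d{\lceil k/4\rceil}.
\end{equation}
Then every accurate algorithm making at most $n$ evaluations has $n\ge cM^2hN_\eta/\epsilon^2$. If its evaluation points are $n$ independent draws from LIME's sampler, then $n\ge cM^2N_\eta/\epsilon^2$.
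\end{enumerate}
\end{theorem}

Some condition such as Eq.~\eqref{eq:size} is needed, since $2^d$ evaluations determine $\beta^f$ exactly. At fixed bandwidth, its right-hand side is exponential in $d$. In the range covered by (b), \textbf{least squares is an optimal use of LIME's samples, while the sampler loses a factor of order $1/h$}.

\section{Conclusion}

We have determined the number of samples that LIME for text data needs in the worst case, uniformly in the length of the document and the bandwidth. A small bandwidth has only a polynomial cost, part of which can be removed by deleting fewer words. Natural next steps are the sharp rate for individual words and the effect of feature selection.

\newpage
\appendix
\begin{center}\Large Supplementary material\end{center}

\section*{Organization of the supplementary material}

Section~\ref{s:sigma} deals with the covariance matrix and Section~\ref{s:res} with the residuals. Theorems~\ref{th:upper} and~\ref{th:lower} are proved in Section~\ref{s:beta}, and Theorem~\ref{th:query} in Section~\ref{s:query}. Sections~\ref{s:sums} and~\ref{s:tech} contain auxiliary results and do not rely on the earlier sections.

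\paragraph{Notation.} We write $\E_s$ and $\Prob_s$ for conditioning on $\#S=s$, and $\norm\cdot_{q,s}$ for the $L^q$ norm under $\Prob_s$. For a random vector $G$, we set $\norm G_{L^p}:=(\E\norm G^p)^{1/p}$. Let $H$ be the subspace of vectors of $\R^d$ whose coordinates sum to zero. We put
\[
t:=\frac sd,\qquad U:=\one_S-t\one\in H,\qquad w_s:=\frac{\psi(s/d)}{\psi(1/d)},\qquad\tau_s:=\frac{s-1}k,\qquad\omega_s:=1+\frac sk,
\]
and
\[
\delta_p^2:=\frac1n\left(\frac d{h^2}+\frac p{h^3}\right).
\]
We often use that $1\le k\le d$, that $t\le h\omega_s$, and that $q^q\le e^qq!$. A real function $Y$ of $S$ is \emph{of type $(\sigma^2,B)$} if
\[
\E\big[e^{qs/k}|Y|^q\big]\le q!\,\sigma^2B^{q-2}\qquad\text{for all integers }q\ge2.
\]
This implies the hypothesis of Bernstein's inequality (Lemma~\ref{l:bern}). The extra factor $e^{qs/k}$ is only needed for geometric LIME.

\section{The study of $\Sigma$}\label{s:sigma}

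\subsection{Control of the weights}

\begin{lemma}[Decay of the weights]\label{l:w}
The sequence $(w_s)$ is decreasing, with $w_1=1$. Moreover:
\begin{enumerate}
\item[(a)] if $s'\le3$ and $s'\le s$, then $w_s/w_{s'}\le Ce^{-s^2/(8k^2)}$;
\item[(b)] $w_s+w_s\tau_s/w_2\le Ce^{-3s/k}$ for every $s$;
\item[(c)] if $k>1$ and $s\le k$, then $w_s\ge e^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(u):=(1-\sqrt{1-u})^2$. On $[0,1)$ we have $\chi'(u)\ge1-\sqrt{1-u}\ge u/2$. This gives monotonicity, and
\[
w_s/w_{s'}\le\exp\left(-\frac{s^2-s'^2}{8d^2\nu^2}\right).
\]
If $\nu\le1$, then $d\nu\le k$ and (a) holds with $C=e^{9/8}$. If $\nu>1$, then $k=d$ and (a) follows from $w_s\le w_{s'}$. Statement (b) follows from (a) with $s'=1,2$, because $\tau_1=0$. Finally, $k>1$ implies $k\le d\nu$. Since $\chi(u)\le u^2$, we then have $w_s\ge\psi(s/d)\ge e^{-s^2/(2k^2)}$.
\end{proof}

We average over $s$ by means of the elementary bounds
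\begin{equation}\label{eq:geo}
\omega_s^2\le2e^{s/k}\qquad\text{and}\qquad\E[e^{-s/k}]\le\frac1{d(e^{1/k}-1)}\le h.
\end{equation}
They give the following rule, for every $q\ge1$. If $|Y|\le Ch^{-2}e^{-3s/k}|W|$ and $\E_s|W|^q\le R\,\omega_s^{2q}$ for all $s$, then
\begin{equation}\label{eq:rule}
\E\big[e^{qs/k}|Y|^q\big]\le C^qR\,h^{1-2q}.
\end{equation}

\subsection{Rescaling the normal equations}

We work in the Euclidean space $\R^2\oplus H$, of dimension $d+1$. Define
\[
X:=(h,\ h\tau_s,\ U)\qquad\text{and}\qquad V:=\frac{w_s}{h^2}\left(1,\ \frac{\tau_s}{w_2},\ U\right).
\]
For $\theta=(a,b)\in\R^2\oplus H$, define $T\theta\in\R^{d+1}$ by
\begin{equation}\label{eq:T}
(T\theta)_0:=ha_1+\frac{d-1}d\,a_2,\qquad(T\theta)_j:=-\frac{a_2}d-b_j\quad(1\le j\le d).
\end{equation}
The map $T$ is a bijection, and $\norm b\le\norm{T\theta}\le\sqrt3\norm\theta$. A direct computation gives $\ip{T\theta}Z=\ip\theta X$, that is, $X=T^\top Z$. Moreover, $V=\pi\Lambda X$ with
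\[
\Lambda:=\frac1{h^2\psi(1/d)}\operatorname{diag}\left(\frac1h,\frac1{hw_2},I_H\right),\qquad\op\Lambda=\frac1{h^3\psi(2/d)}.
\]
Therefore
\begin{equation}\label{eq:A}
A:=\E[VX^\top]=\Lambda T^\top\Sigma T\qquad\text{and}\qquad\hat A:=\frac1n\sum_iV_iX_i^\top=\Lambda T^\top\Sh T.
\end{equation}

\begin{proposition}[Control of $\op{A^{-1}}$]\label{p:A}
We have $A=\operatorname{diag}(A_0,\kappa I_H)$, where $A_0$ is an invertible $2\times2$ matrix, $\op{A_0^{-1}}\le C$, and $c\le\kappa\le C$.
\end{proposition}

\begin{proof}
Since $\E_sU=0$, the off-diagonal blocks vanish. Using Eq.~\eqref{eq:var} for $\kappa$, we find
\[
A_0=\frac1k\sum_{s=1}^dw_s\begin{pmatrix}1&\tau_s\\\tau_s/w_2&\tau_s^2/w_2\end{pmatrix},\qquad\kappa=\frac1{k^2}\sum_{s=1}^dw_s\,s\,\frac{d-s}{d-1}.
\]
By Lemma~\ref{l:w}(b) and Eq.~\eqref{eq:geo}, $\kappa$ and the entries of $A_0$ are at most $C$. It remains to bound from below $\kappa$ and
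\[
\det A_0=\frac1{k^4w_2}\sum_{s<s'}w_sw_{s'}(s-s')^2.
\]
If $k<8$, the pair $(1,2)$ gives $\det A_0\ge k^{-4}\ge c$, and the term $s=1$ gives $\kappa\ge k^{-2}\ge c$.

If $k\ge8$, we use Lemma~\ref{l:w}(c). The terms $s\le k/2$ give $\kappa\ge c$. The pairs $s<s'\le k$ give $\det A_0\ge c$, because $w_2\le1$ and
\begin{equation}\label{eq:pairs}
\sum_{1\le s<s'\le l}(s-s')^2=\frac{l^2(l^2-1)}{12}.
\end{equation}
This proves the result in both cases.
\end{proof}

\subsection{Concentration of $\hat A$}

\begin{proposition}[Concentration of $\hat A$]\label{p:Ahat}
If $p\ge2$ and $\delta_p\le1$, then $\op{\hat A-A}\le C\delta_p$ with probability at least $1-e^{-p}$.
\end{proposition}

\begin{proof}
Let $v,v'$ be unit vectors of $\R^2\oplus H$, with components $v_H,v'_H$ in $H$. Set $Y:=\ip vV\ip{v'}X$. By Lemma~\ref{l:w}(b), we have $|Y|\le Ch^{-2}e^{-3s/k}W$, where
\[
W:=\big(1+|\ip{v_H}U|\big)\big(h\omega_s+|\ip{v'_H}U|\big).
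\]
Expand $W$ into four terms, and bound the product of the two inner products by the sum of their squares. By Lemma~\ref{l:mom}(a), the $q$th moment of each term carries a factor $h$ or $t\le h\omega_s$, and we get
\[
\E_sW^q\le(Cq)^q\,h\,\omega_s^{2q}.
\]
By Eq.~\eqref{eq:rule}, $Y$ is of type $(Ch^{-2},Ch^{-2})$.

The unit sphere has a $1/4$-net with at most $9^{d+1}$ points, and $\op{\hat A-A}$ is at most twice the maximum of $\ip v{(\hat A-A)v'}$ over pairs of points of the net \cite[Chapter~4]{Ver}. We apply Lemma~\ref{l:bern} with $p+2(d+1)\log9$ in place of $p$ and take a union bound. With probability at least $1-e^{-p}$,
\[
\op{\hat A-A}\le C\left(\sqrt{\frac{d+p}{nh^2}}+\frac{d+p}{nh^2}\right)\le C\delta_p.\qedhere
\]
\end{proof}

\section{The study of the residuals}\label{s:res}

In this section, $f$ is bounded by $M$ and $\theta=(a,b):=T^{-1}\beta^f$. By Eq.~\eqref{eq:A},
\begin{equation}\label{eq:theta}
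\theta=A^{-1}\E[Vy],\qquad b=\frac{\E[w_sUy]}{\kappa h^2},\qquad r=y-\ip\theta X,\qquad\E[Vr]=0.
\end{equation}

\subsection{Moments of the residual}

\begin{lemma}[Size of the limit coefficients]\label{l:theta}
We have $\norm a\le CM/h$, $\norm b\le CM/\sqrt h$, and $\norm b_\infty\le CM$.
\end{lemma}

\begin{proof}
We use Proposition~\ref{p:A}, Lemma~\ref{l:w}(b) and Eq.~\eqref{eq:geo} for each bound. First, $\norm a\le CMh^{-2}\E[e^{-3s/k}]\le CM/h$. Next, for a unit vector $v\in H$, Eq.~\eqref{eq:var} gives $\E_s|\ip vU|\le\sqrt t$. Hence
\[
|\ip vb|\le CMh^{-2}\E\big[w_s\sqrt{h\omega_s}\big]\le CM/\sqrt h.
\]
Finally, $\E_s|U_j|\le2t$, so that $|b_j|\le CMh^{-2}\E[w_sh\omega_s]\le CM$.
\end{proof}

\begin{lemma}[Conditional moments]\label{l:r}
For every $s$, every integer $q\ge2$ and every unit vector $v\in H$,
\begin{align}
\norm r_{q,s}&\le CM\omega_s\min\{q,\sqrt{q/h}\},\label{eq:r1}\\
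\E_s|\ip vU\,r|^q&\le(CMq)^q\,h^{2-q/2}\,\omega_s^{2q}.\label{eq:r2}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:theta}, $|r|\le CM\omega_s+|\ip bU|$. Lemma~\ref{l:mom}(a) gives $\norm{\ip bU}_{q,s}\le CM\sqrt{q/h}$. Since $t\norm b^2\le CM^2\omega_s$, Lemma~\ref{l:mom}(b) gives $\norm{\ip bU}_{q,s}\le CMq\sqrt{\omega_s}$. This proves Eq.~\eqref{eq:r1}.

We turn to Eq.~\eqref{eq:r2}. For $q=2$, Eq.~\eqref{eq:var} and Lemma~\ref{l:four} give
\[
\E_s[\ip vU^2r^2]\le C\big(M^2\omega_s^2t+t^2\norm b^2+t\norm b_\infty^2\big)\le CM^2h\,\omega_s^3.
\]
For $q\ge4$, we write $|r|^q=r^4|r|^{q-4}$ and use H\"older's inequality with exponents $2,4,4$. By Lemma~\ref{l:mom}(a) and Eq.~\eqref{eq:r1},
\begin{align*}
\E_s|\ip vU\,r|^q&\le\norm{\ip vU}_{2q,s}^q\,\norm r_{16,s}^4\,\norm r_{4q,s}^{q-4}\\
&\le(Cq)^{q/2}(CM\omega_s)^4\big(CM\omega_s\sqrt{q/h}\big)^{q-4},
\end{align*}
which is at most the claimed bound. The case $q=3$ follows from the cases $q=2$ and $q=4$ by Cauchy--Schwarz.
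\end{proof}

\subsection{Concentration of the weighted residuals}

Let $\hat g:=\frac1n\sum_iV_ir_i$, with components $\hat g_0\in\R^2$ and $\hat g_H\in H$. It is centered by Eq.~\eqref{eq:theta}.

\begin{proposition}[Concentration of $\hat g$]\label{p:g}
Let $p\ge2$ be an even integer with $\delta_p\le1$, and let $v\in H$ be a unit vector. Then
\begin{equation}\label{eq:g}
\norm{\hat g_0}_{L^p}\le CM\sqrt{\frac p{nh^3}},\qquad\norm{\ip v{\hat g_H}}_{L^p}\le CM\sqrt{\frac p{nh^2}},
\end{equation}
and $\norm{\hat g}_{L^p}\le CM\delta_p$.
\end{proposition}

\begin{proof}
By Eqs.~\eqref{eq:rule} and~\eqref{eq:r1}, the first two coordinates of $Vr$ are of type $(CM^2h^{-3},CMh^{-2})$. By Eqs.~\eqref{eq:rule} and~\eqref{eq:r2}, the variable $h^{-2}w_s\ip vUr$ is of type $(CM^2h^{-2},CMh^{-5/2})$. In both cases, the ratio of the second term of Lemma~\ref{l:bern} to the first is at most $C\sqrt{p/(nh^3)}\le C\delta_p\le C$. This proves Eq.~\eqref{eq:g}. Lemma~\ref{l:ws} then gives
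\[
\norm{\hat g_H}_{L^p}\le CM\sqrt{\frac{d+p}{nh^2}}\le CM\delta_p,
\]
and the last claim follows.
\end{proof}

\section{The study of $\bh$}\label{s:beta}

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:exp} and Theorem~\ref{th:upper}]
Let $p$ be the smallest even integer with $p\ge L$. Then $2e^{-p}\le\eta$ and $p\le4L$, so that $\delta_p^2\le4N_\eta/n$. By Propositions~\ref{p:Ahat} and~\ref{p:g} and Markov's inequality, with probability at least $1-\eta$,
\[
\op{\hat A-A}\le C\delta_p\qquad\text{and}\qquad\norm{\hat g}\le CM\delta_p.
\]
We work on this event. If $n\ge CN_\eta$ with $C$ large enough, Proposition~\ref{p:A} gives $\op{A^{-1}}\op{\hat A-A}\le1/2$. Thus $\hat A$ and $\Sh$ are invertible, and $\op{\hat A^{-1}}\le C$. By Eq.~\eqref{eq:A},
\begin{equation}\label{eq:rep}
\bh-\beta^f=\Sh^{-1}\frac1n\sum_i\pi_iZ_ir_i=T\hat A^{-1}\hat g\qquad\text{and}\qquad G_n=TA^{-1}\hat g.
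\end{equation}
The first vector has norm at most $CM\delta_p$. The difference of the two vectors is $T\hat A^{-1}(A-\hat A)A^{-1}\hat g$, which has norm at most $CM\delta_p^2$. This proves Proposition~\ref{prop:exp}. Theorem~\ref{th:upper} follows, because its assumptions imply $n\ge CN_\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) For $1\le j\le d$, Eqs.~\eqref{eq:T} and~\eqref{eq:rep} give
\[
(G_n)_j=-\frac{(A_0^{-1}\hat g_0)_2}d-\frac{\ip{e_j-\one/d}{\hat g_H}}\kappa.
\]
Let $p$ be the smallest even integer with $p\ge\log(2d/\eta)$. Since $d^2h\ge1$, Eq.~\eqref{eq:g} yields $\norm{(G_n)_j}_{L^p}\le CM\sqrt{p/(nh^2)}$. By Markov's inequality and a union bound, $\max_j|(G_n)_j|\le CM\sqrt{p/(nh^2)}$ with probability at least $1-\eta/2$. We conclude with Proposition~\ref{prop:exp} at level $\eta/2$.

(b) On the event of the previous proof, $\Sh^{-1}=T\hat A^{-1}\Lambda T^\top$ has operator norm at most $C/(h^3\psi(2/d))$. Also, $\norm{\bh}\le CM/h$ by Lemma~\ref{l:theta}. It remains to write $\bh^\lambda-\bh=-\lambda(n\Sh+\lambda I_{d+1})^{-1}\bh$.
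\end{proof}

\subsection{The intercept}

The quantity $\ell(s):=(TA^{-1}V)_0$ depends on $S$ only through $s$. It has the form $\ell(s)=w_s(\ell_0+\ell_1\tau_s)$ for some real numbers $\ell_0,\ell_1$. By Eqs.~\eqref{eq:theta} and~\eqref{eq:rep}, Proposition~\ref{p:A} and Lemma~\ref{l:w}(b),
\begin{equation}\label{eq:ell}
\beta_0^f=\E[\ell(s)y],\qquad(G_n)_0=\frac1n\sum_i\ell(s_i)r_i,\qquad|\ell(s)|\le Ch^{-2}e^{-3s/k}.
\end{equation}
From now on, we assume $d\ge5$ in the lower bounds and define the set of integers
\[
J:=\{2,3\}\quad\text{if }k<8,\qquad J:=\{s:k/4\le s\le k/2\}\quad\text{if }k\ge8.
\]
Every $s\in J$ satisfies $2\le s\le\min\{d-2,3d/5\}$. When $k\ge8$, we have $\max\{2,k/8\}\le\#J\le k$, and $w_s\ge e^{-1/2}$ on $J$.

\begin{lemma}[Variance of the intercept]\label{l:ell}
We have $\E[\ell(s)^2\one_{s\in J}]\ge ch^{-3}$.
\end{lemma}

\begin{proof}
The response $y=s-1=d-1-\sum_jz_j$ is affine in $z$, with intercept $d-1$. The first identity of Eq.~\eqref{eq:ell} therefore gives
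\begin{equation}\label{eq:repro}
\E[\ell(s)(s-1)]=d-1.
\end{equation}

Suppose that $k<8$. Since $\ell(s)/w_s$ is affine in $s$, for $s\ge3$ we have
\[
|\ell(s)|=w_s\left|(s-2)\frac{\ell(3)}{w_3}-(s-3)\frac{\ell(2)}{w_2}\right|\le s\,\frac{w_s}{w_3}\big(|\ell(2)|+|\ell(3)|\big).
\]
By Lemma~\ref{l:w}(a), $\sum_{s\ge3}s^2w_s/w_3\le C$. Thus Eq.~\eqref{eq:repro} forces $|\ell(2)|+|\ell(3)|\ge cd^2$. The expectation in the statement is then at least $cd^3\ge ch^{-3}$.

Suppose that $k\ge8$. By Eq.~\eqref{eq:repro},
\[
d-1\le(|\ell_0|+|\ell_1|)\,k\,\E[w_s\omega_s^2]\le C(|\ell_0|+|\ell_1|)\,kh,
\]
so that $\ell_0^2+\ell_1^2\ge ch^{-4}$. The positive semidefinite matrix $\frac1k\sum_{s\in J}(1,\tau_s)^\top(1,\tau_s)$ has bounded entries. Its determinant is at least $c$, by Eq.~\eqref{eq:pairs} with $l=\#J$. Its smallest eigenvalue is therefore at least $c$, and
\[
\E[\ell(s)^2\one_{s\in J}]\ge c\,\frac kd\,(\ell_0^2+\ell_1^2)\ge ch^{-3}.\qedhere
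\]
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The model.} Choose disjoint sets of words $B_1,\dots,B_4$, each of size $\lfloor d/4\rfloor$. Put
\[
v:=\one_{B_1}-\one_{B_2},\qquad v':=\one_{B_3}-\one_{B_4},\qquad W:=\ip vU\ip{v'}U,\qquad F:=M\operatorname{sign}(W),
\]
with $\operatorname{sign}(0)=0$. Exchanging $B_1$ with $B_2$, or $B_3$ with $B_4$, preserves $\Prob_s$ and changes the sign of $F$. Every word is fixed by at least one of these two exchanges. Hence $\E_sF=\E_s[z_jF]=0$ for all $s$ and $j$. It follows that $\beta^f=0$ and $r=F$ at every bandwidth, and that $\ell(s)r$ is a symmetric random variable.

For $s\in J$, Lemma~\ref{l:four} gives
\[
\E_sW^2=\frac{s(s-1)(d-s)(d-s-1)}{d(d-1)(d-2)(d-3)}\,\norm v^2\norm{v'}^2\ge cs^2.
\]
Cauchy--Schwarz and Lemma~\ref{l:mom}(b) give $\E_sW^4\le Cs^4$. Therefore $\Prob_s(W\ne0)\ge(\E_sW^2)^2/\E_sW^4\ge c$, that is,
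\begin{equation}\label{eq:nondeg}
\E_sr^2\ge cM^2\qquad(s\in J).
\end{equation}

\emph{Moments of $G_n$.} Let $p=2l\ge2$ be an even integer with $\delta_{2p}\le1$. In particular, $l\le n$. The variables $Y_i:=\ell(s_i)r_i$ are symmetric, with variance $\sigma^2\ge cM^2h^{-3}$ by Lemma~\ref{l:ell} and Eq.~\eqref{eq:nondeg}. All terms in the expansion of $\E(\sum_iY_i)^{2l}$ are nonnegative. Keeping those in which $l$ distinct indices appear twice each, we get
\[
\E\Big(\sum_iY_i\Big)^{2l}\ge\binom nl\frac{(2l)!}{2^l}\sigma^{2l}\ge(cnl\sigma^2)^l.
\]
Thus $\norm{G_n}_{L^p}\ge cM\sqrt{p/(nh^3)}$. If $k<8$, then $d/h^2<8/h^3$, and this is already at least $cM\delta_p$.

If $k\ge8$, we also use $\norm{G_n}\ge\norm{\hat g_H}/\kappa$. On $J$ we have $\norm U^2=s(d-s)/d\ge k/8$. By Eq.~\eqref{eq:nondeg},
\[
\E\norm{\hat g_H}^2=\frac{\E[w_s^2\norm U^2r^2]}{nh^4}\ge\frac{cM^2hk}{nh^4}=\frac{cM^2d}{nh^2}.
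\]
In both cases, $\norm{G_n}_{L^p}\ge cM\delta_p$. In the other direction, $\norm{G_n}_{L^{2p}}\le CM\delta_p$ by Proposition~\ref{p:g} and Eq.~\eqref{eq:rep}.

\emph{From moments to tails.} The Paley--Zygmund inequality, applied to $\norm{G_n}^p$, gives
\[
\Prob\left(\norm{G_n}\ge\tfrac12\norm{G_n}_{L^p}\right)\ge(1-2^{-p})^2\left(\frac{\norm{G_n}_{L^p}}{\norm{G_n}_{L^{2p}}}\right)^{2p}\ge e^{-C_1p},
\]
for a universal constant $C_1\ge1$. Assume that $\eta\le e^{-2C_1}/3$, and let $p$ be the largest even integer with $e^{-C_1p}\ge3\eta$. Then $p\ge2$ and $cL\le p\le L$, so that $\delta_{2p}\le1$ when $n\ge2N_\eta$.

Combining this with Proposition~\ref{prop:exp}, we find that, with probability at least $2\eta$, the matrix $\Sh$ is invertible and
\[
\norm{\bh-\beta^f}\ge cM\sqrt{N_\eta/n}-CMN_\eta/n.
\]
When $n/N_\eta$ exceeds a large constant, the right-hand side is at least $c_0M\sqrt{N_\eta/n}$ for a universal $c_0>0$. This is the first claim.

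If $\epsilon/M$ is small enough, we may take $n=\lfloor c_0^2M^2N_\eta/\epsilon^2\rfloor$. The conclusion of Theorem~\ref{th:upper} fails for this $n$, so $n^\star>n$. The upper bound on $n^\star$ is Theorem~\ref{th:upper}.
\end{proof}

\section{The study of other algorithms}\label{s:query}

\subsection{Geometric LIME}

\begin{proof}[Proof of Theorem~\ref{th:query}(a)]
For geometric LIME, $V$ is replaced by $V/(d\mu_s)$ in $\hat A$ and $\hat g$. For every function $Y$ of $S$, we have $\E_\mu[Y/(d\mu_s)]=\E Y$. Hence the means of $\hat A$ and $\hat g$ are still $A$ and $0$, and the error is still $T\hat A^{-1}\hat g$.

By Eq.~\eqref{eq:geo}, $1/(d\mu_s)\le he^{s/k}$. If $Y$ is of type $(\sigma^2,B)$, it follows that
\[
\E_\mu\left|\frac Y{d\mu_s}\right|^q=\E\big[(d\mu_s)^{1-q}|Y|^q\big]\le h^{q-1}\E\big[e^{qs/k}|Y|^q\big]\le q!\,(h\sigma^2)(hB)^{q-2}.
\]
Every application of Lemma~\ref{l:bern} therefore holds with $n/h$ in place of $n$. This is the only way in which the sample size enters Propositions~\ref{p:Ahat} and~\ref{p:g}. The proof of Theorem~\ref{th:upper} thus applies with $n/h$ in place of $n$.
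\end{proof}

\subsection{Lower bound for all algorithms}

We combine a two-point argument and Assouad's method \cite[Chapter~2]{Tsy}. The noise is built into a random, but then fixed, model.

\begin{proof}[Proof of Theorem~\ref{th:query}(b)]
By scaling, we take $M=1$. Let $K:=\binom d{\lceil k/4\rceil}$. Under LIME's sampler, each set $S$ with $\#S\in J$ has probability $\mathsf p(S)\le1/(dK)$. The symbol $\E$ still refers to this sampler.

Given a set function $m$ with $|m|\le1/2$, draw a random $F$ as follows. For $\#S\in J$, the values $F(S)\in\{-1,1\}$ are independent with means $m(S)$. The model vanishes everywhere else. We write $\beta^F$ and $b^F$ for its limit coefficients. Let $P_m$ be the law of the transcript of the algorithm, including its internal randomness.

Call an evaluation \emph{useful} if it corresponds to a set $S$ with $\#S\in J$ that has not been queried before. The expected number of useful evaluations is at most $n'$, where $n':=n$ in general and $n':=nh$ for LIME's sampler. It suffices to prove
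\begin{equation}\label{eq:goal}
n'\ge\frac{cL}{\epsilon^2h^2}\qquad\text{and}\qquad n'\ge\frac{cd}{\epsilon^2h}.
\end{equation}
Two random signs with means $u,u'\in[-1/2,1/2]$ have Kullback--Leibler divergence at most $\frac43(u-u')^2$. The answers to evaluations that are not useful are determined by the past. The chain rule therefore gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_m,P_{m'})\le\frac43\int\sum_{i\text{ useful}}\big(m(S_i)-m'(S_i)\big)^2\,\mathrm dP_m.
\end{equation}

\emph{The confidence term.} By Lemma~\ref{l:ell} and Eq.~\eqref{eq:ell}, $\E[|\ell(s)|\one_{s\in J}]\ge c/h$. Put
\[
\gamma:=\frac{2\epsilon}{\E[|\ell(s)|\one_{s\in J}]}\le C\epsilon h\le\frac12,\qquad m_\pm(S):=\pm\gamma\operatorname{sign}\ell(\#S).
\]
Under $m_\pm$, the intercept $\beta_0^F=\sum_S\mathsf p(S)\ell(\#S)F(S)$ has mean $\pm2\epsilon$. Moreover,
\[
\sum_{\#S\in J}\mathsf p(S)^2\ell(\#S)^2\le\frac{\E[\ell(s)^2]}{dK}\le\frac C{dKh^3}\le\frac C{Kh^2}.
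\]
By Hoeffding's inequality and Eq.~\eqref{eq:size}, $\beta_0^F$ deviates from its mean by $\epsilon$ or more with probability at most $2e^{-\epsilon^2Kh^2/C}\le\eta$.

The sign of the intercept returned by an accurate algorithm thus distinguishes $m_+$ from $m_-$, with both error probabilities at most $2\eta$. By Lemma~\ref{l:test} and Eq.~\eqref{eq:kl}, $\log(1/(8\eta))\le Cn'\gamma^2$. This is the first part of Eq.~\eqref{eq:goal}.

\emph{The dimension term.} Let $d':=\lfloor d/2\rfloor$, and let $\gamma>0$ be a new parameter. For $\alpha\in\{-1,1\}^{d'}$, put
\[
v_\alpha:=\sum_{l=1}^{d'}\alpha_l(e_{2l-1}-e_{2l}),\qquad W_\alpha:=\ip{v_\alpha}U,\qquad m_\alpha:=\tfrac12\sin(\gamma W_\alpha).
\]
By Eq.~\eqref{eq:theta}, the mean of $b^F$ under $m_\alpha$ is $\bar b^\alpha:=\kappa^{-1}h^{-2}\E[w_s\one_{s\in J}Um_\alpha]$. Since the law of $S$ is invariant under permutations of the words, the number
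\[
\zeta:=\alpha_l(\bar b^\alpha_{2l-1}-\bar b^\alpha_{2l})
\]
depends on neither $\alpha$ nor $l$. Summing over $l$, we obtain
\[
d'\zeta=\frac1{2\kappa h^2}\E\big[w_s\one_{s\in J}W_\alpha\sin(\gamma W_\alpha)\big].
\]
On $J$, Eq.~\eqref{eq:var} and Lemma~\ref{l:mom}(b) give $\E_sW_\alpha^2\ge ck$ and $\E_sW_\alpha^4\le Ck^2$. We also have $u\sin(\gamma u)\ge\gamma u^2-\gamma^3u^4/6$. Hence, if $\gamma^2k$ is below a universal constant, then $d'\zeta\ge ch^{-2}\cdot h\cdot\gamma k=c\gamma d$. In that case $\zeta\ge c_1\gamma$, for a universal $c_1>0$.

We choose $\gamma^2:=80\epsilon^2/(c_1^2d')$. Then $\gamma^2k\le C\epsilon^2h$, which is small enough when $\epsilon\le c$.

The mean of $\norm{b^F-\bar b^\alpha}^2$ is at most
\[
\frac{C\,\E[\norm U^2\one_{s\in J}]}{h^4dK}\le\frac C{Kh^2}\le\frac{\epsilon^2}{20},
\]
by Eq.~\eqref{eq:size}. Let $\tilde\beta$ be the output of an accurate algorithm, and let $\tilde b$ be the component of $T^{-1}\tilde\beta$ in $H$. Then $\norm{\tilde b-b^F}\le\norm{\tilde\beta-\beta^F}$. For $\eta\le1/20$, we conclude that $\norm{\tilde b-\bar b^\alpha}\le2\epsilon$ with probability at least $9/10$.

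Estimate $\alpha_l$ by the sign of $\tilde b_{2l-1}-\tilde b_{2l}$, breaking ties arbitrarily. Each mistake contributes at least $\zeta^2/2$ to $\norm{\tilde b-\bar b^\alpha}^2$. On the event above, there are at most $8\epsilon^2/\zeta^2\le d'/10$ mistakes. The expected fraction of mistakes is therefore at most $1/5$, for every $\alpha$.

Let $\alpha^l$ be $\alpha$ with its $l$th sign changed, and let $\overline{\mathrm{KL}}$ be the average of $\mathrm{KL}(P_{m_\alpha},P_{m_{\alpha^l}})$ over $\alpha$ and $l$. We apply Lemma~\ref{l:test} to each pair $(\alpha,\alpha^l)$ and average. By Jensen's inequality, $2/5\ge1-(\overline{\mathrm{KL}}/2)^{1/2}$, so that $\overline{\mathrm{KL}}\ge1/2$.

On the other hand, for $\#S\in J$,
\[
\sum_l\big(m_\alpha(S)-m_{\alpha^l}(S)\big)^2\le\gamma^2\sum_l(\one_{2l-1\in S}-\one_{2l\in S})^2\le\gamma^2k.
\]
By Eq.~\eqref{eq:kl}, $\overline{\mathrm{KL}}\le\frac43n'\gamma^2k/d'\le Cn'\epsilon^2h/d$. This is the second part of Eq.~\eqref{eq:goal}.
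\end{proof}

\section{Sums over subsets}\label{s:sums}

In this section, $s$ is fixed and $v,b\in H$, so that $\ip vU=\sum_{j\in S}v_j$. Let $\rho_l$ be the probability that $l$ given distinct words all belong to $S$, with $\rho_l:=0$ for $l>d$. Then $\rho_l\le t^l$. Expanding the square gives
\begin{equation}\label{eq:var}
\E_s\ip vU^2=(\rho_1-\rho_2)\norm v^2=t\,\frac{d-s}{d-1}\norm v^2\le t\norm v^2.
\end{equation}
Higher moments follow from the classical symmetrization by random swaps.

\begin{lemma}[Moments of subset sums]\label{l:mom}
For all real $q\ge2$ and all integers $l\ge1$,
\begin{enumerate}
\item[(a)] $\E_s|\ip vU|^q\le2t\,(2q)^{q/2}\norm v^q$;
\item[(b)] $\E_s\ip vU^{2l}\le(4l)^l\big(2t\norm v^2+l\norm v_\infty^2\big)^l$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s=d$, then $U=0$. If $d/2<s<d$, passing to the complement of $S$ changes the sign of $U$ and decreases $t$. We may thus assume that $s\le d/2$.

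Draw distinct indices $i_1,j_1,\dots,i_s,j_s$ uniformly at random. Let $S:=\{i_1,\dots,i_s\}$, and let $R$ be the set of all $2s$ indices. The sum $\Delta:=\sum_{u=1}^s(v_{i_u}-v_{j_u})$ has conditional mean $\frac d{d-s}\ip vU$ given $S$. Its law is unchanged if its terms are multiplied by independent uniform signs. Jensen's inequality and Khintchine's inequality (with constant $\sqrt q$) give
\[
\E_s|\ip vU|^q\le\E_s|\Delta|^q\le(2q)^{q/2}\,\E_sQ^{q/2},\qquad\text{where }Q:=\sum_{j\in R}v_j^2.
\]
Since $Q\le\norm v^2$ and $\E_sQ=2t\norm v^2$, we obtain (a).

Given that some indices belong to $R$, any other index belongs to $R$ with probability at most $2t$. Expanding $Q^{u+1}$, and separating the cases where the last index is new or repeated, we get
\[
\E_sQ^{u+1}\le\big(2t\norm v^2+u\norm v_\infty^2\big)\E_sQ^u.
\]
Statement (b) follows by induction.
\end{proof}

\begin{lemma}[Mixed fourth moment]\label{l:four}
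Set $c_{22}:=\rho_2-2\rho_3+\rho_4$ and $c_4:=\rho_1-7\rho_2+12\rho_3-6\rho_4$. Then
\[
\E_s[\ip vU^2\ip bU^2]=c_{22}\big(\norm v^2\norm b^2+2\ip vb^2\big)+c_4\sum_jv_j^2b_j^2\le C\norm v^2\big(t^2\norm b^2+t\norm b_\infty^2\big).
\]
For $d\ge4$, we have $c_{22}=\frac{s(s-1)(d-s)(d-s-1)}{d(d-1)(d-2)(d-3)}$.
\end{lemma}

\begin{proof}
The expectation is the sum of $v_{i_1}v_{i_2}b_{i_3}b_{i_4}\,\rho_{\#\{i_1,\dots,i_4\}}$ over all quadruples. By inclusion--exclusion over the partitions $\mathcal P$ of $\{1,2,3,4\}$,
\[
\rho_{\#\{i_1,\dots,i_4\}}=\sum_{\mathcal P}c_{\mathcal P}\,\one\{u\mapsto i_u\text{ is constant on each block of }\mathcal P\}.
\]
For block sizes $1111$, $211$, $31$, $22$ and $4$, the coefficient $c_{\mathcal P}$ is respectively $\rho_4$, $\rho_3-\rho_4$, $\rho_2-3\rho_3+2\rho_4$, $c_{22}$ and $c_4$. Partitions with a singleton contribute nothing, because $v,b\in H$. The four remaining partitions give the identity.

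The inequality follows from $|c_{22}|\le4t^2$ and $|c_4|\le26t$. Finally, for $d\ge4$, $c_{22}$ is the probability that $1,2\in S$ and $3,4\notin S$.
\end{proof}

\section{Technical results}\label{s:tech}

We collect here the known results used above. The first one is a consequence of Theorems~2.10 and~2.3 in \cite{BLM}.

\begin{lemma}[Bernstein's inequality]\label{l:bern}
Let $Y_1,\dots,Y_n$ be independent copies of $Y$, where $\E|Y|^q\le q!\,\sigma^2B^{q-2}$ for all integers $q\ge2$. Then, for every $p\ge2$,
\[
\Big\lVert\frac1n\sum_iY_i-\E Y\Big\rVert_{L^p}\le C\left(\sigma\sqrt{\frac pn}+\frac{Bp}n\right).
\]
By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-p}$.
\end{lemma}

The next inequality holds for all norms by a theorem of Lata{\l}a and Nayar \cite{LN}. We only need the elementary Euclidean case.

\begin{lemma}[Weak and strong moments]\label{l:ws}
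Let $G$ be a random vector in a Euclidean space of dimension at most $d$, and let $p\ge2$ be an even integer. Then
\[
\norm G_{L^p}\le C\sqrt{\frac{d+p}p}\,\sup_{\norm v=1}\norm{\ip vG}_{L^p}.
\]
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector independent of $G$. Then
\[
\E[g_1^p]\;\E\norm G^p=\E\ip gG^p\le\E\norm g^p\sup_{\norm v=1}\E\ip vG^p.
\]
We conclude with $\E\norm g^p\le(d+p)^{p/2}$ and $\E[g_1^p]\ge(p/2)!\ge(p/(2e))^{p/2}$.
\end{proof}

The last statement combines the inequalities of Pinsker and of Bretagnolle and Huber \cite[Chapter~2]{Tsy}.

\begin{lemma}[Testing two hypotheses]\label{l:test}
For probability measures $P,P'$ and any event $E$,
\[
P(E)+P'(E^c)\ge\max\left\{1-\sqrt{\mathrm{KL}(P,P')/2},\ \tfrac12e^{-\mathrm{KL}(P,P')}\right\}.
\]
\end{lemma}

\end{document}
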